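# MINIMAX RATES IN STOCHASTIC PROGRAMMING WITH JOINTLY STABLE DATA AND UNEQUAL TAILS

Claude

*Autonomous unpublished manuscript*

If the random inputs of a stochastic program are stable with indices $1<\nu_1\le\dots\le\nu_s<2$, empirical estimates converge in general no faster than $N^{-(1-1/\nu_1)}$. We determine what the best possible method achieves when the inputs are jointly stable (operator stable with a diagonal exponent) and their dependence is otherwise arbitrary and unknown. We assume an independent sample, bounded location and scale, uniform nondegeneracy, and a Lipschitz objective on a deterministic compact set.

The minimax optimality gap is found up to constant factors, simultaneously in the sample size $N$ and the number $n$ of decision variables. Its order is $N^{-1/2}$ for every fixed $n$, and uniformly in $n$ if $s\le2$. For $s\ge3$ and unrestricted $n$ it is $N^{-1/(1+D)}$ with $D=1/\nu_2+\dots+1/\nu_s$, where $N$ is replaced by $N/\log N$ exactly when $\nu_1<\nu_2$. This exponent depends on every tail except the heaviest one. The rates for unrestricted $n$ are also the minimax rates for estimating the distribution in the Wasserstein and total variation metrics, which we prove to be equivalent on the model. The estimates need not know the indices, and their error grows at most linearly with the Wasserstein distance of the true distribution from the model.

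*Keywords:* stochastic programming, heavy tails, operator stable distributions, Wasserstein metric, stability, minimax convergence rate

*Classification:* 90C15, 62C20, 60E07

## 1. INTRODUCTION

Let $\xi=(\xi_1,\dots,\xi_s)$ be a random vector with distribution $F$, let $X\subset\mathbb R^n$ be nonempty and compact, and let $g_0:X\times\mathbb R^s\to\mathbb R$ be continuous. We consider the problem

$$\text{to find}\quad \varphi(F,X):=\inf\{\mathbb E_Fg_0(x,\xi)\mid x\in X\}\tag{1}$$

when $F$ is known only through an independent sample $\xi^1,\dots,\xi^N$. Usually $F$ is replaced by the empirical distribution $F^N$. Kaňková and Houda [10] studied how heavy tails affect this replacement. For stable components they arrived at a rate that is determined by the smallest index and deteriorates completely as that index approaches one. We ask how much of this loss is unavoidable.

We write $|\cdot|$ for the Euclidean norm and the associated operator norm. Fix $\nu_0\in(1,2)$ and $B\ge s+1$. For $\nu\in[\nu_0,2)^s$ put $a_i=1/\nu_i$, $A=\operatorname{diag}(a_i)$ and $r^A=\operatorname{diag}(r^{a_i})$. Let $\mathcal S_\nu$ consist of the distributions with characteristic function $e^{\Psi}$, where $\Psi(t)=\mathrm i\langle\mu,t\rangle+\psi(t)$, the function $\psi$ is continuous, and

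$$\psi(r^At)=r\psi(t)\quad\text{for all }r>0,\ t\in\mathbb R^s,\tag{2}$$

$$|\mu|\le B,\qquad \sup_{|t|\le1}|\psi(t)|\le B,\qquad \sup_{|t|=1}\operatorname{Re}\psi(t)\le-1/B.\tag{3}$$

Set $\mathcal S=\bigcup_\nu\mathcal S_\nu$. Relation (2) describes the operator stable laws with a diagonal exponent. They arise as limits of sums of independent, identically distributed vectors normalized coordinate by coordinate [12, 19], and they are used in portfolio models [13]. Equal indices give the usual multivariate stable laws. Conditions (3) bound the location, the scale and the degeneracy. For $s\ge2$ the model is infinite-dimensional, and no smoothness is imposed on the spectral measure that describes the dependence.

We use two assumptions on the program.

**A.1** $|g_0(x,z)-g_0(x,z')|\le|z-z'|$ for all $x,z,z'$.

**A.2** $X$ lies in the unit ball of some norm $\|\cdot\|$ on $\mathbb R^n$, and $|g_0(x,z)-g_0(x',z)|\le(1+|z|)\|x-x'\|$ for all $x,x',z$.

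Let $\mathcal G_n$ be the class of programs $(X,g_0)$ in $n$ variables that satisfy both. Let $\mathcal G_\infty$ be the class of programs in any number of variables that satisfy A.1. Convexity is not required. The minimax optimality gap is

$$\mathcal R_\nu(N,n):=\sup_{(X,g_0)\in\mathcal G_n}\ \inf_{\hat x}\ \sup_{F\in\mathcal S_\nu}\mathbb E\Big[\int g_0(\hat x,z)F(\mathrm dz)-\varphi(F,X)\Big],$$

where $\hat x$ runs over all measurable $X$-valued functions of the sample.

To state the rates, label the coordinates so that $\nu_1\le\dots\le\nu_s$, and define

$$D=\sum_{i=2}^s\frac1{\nu_i},\qquad \bar n=n(1+\log n),\qquad \ell(x)=\begin{cases}1+\log x,&\nu_1<\nu_2,\\1,&\nu_1=\nu_2,\end{cases}$$

$$\varepsilon_\nu(N,n)=\begin{cases}N^{-1/2},&s\le2,\\[1ex]\min\left\{\left(\dfrac{\bar n^{1-1/D}\ell(n)^{1/D}}{N}\right)^{1/2},\ \left(\dfrac{\ell(N)}N\right)^{1/(1+D)}\right\},&s\ge3.\end{cases}\tag{4}$$

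For $n=\infty$ the first term in the minimum is omitted. Our main result is

$$\mathcal R_\nu(N,n)\asymp\varepsilon_\nu(N,n)\qquad\text{for all }N\ge1,\ 1\le n\le\infty,\tag{5}$$

with constants that depend only on $s,\nu,\nu_0,B$.

Section 2 reviews earlier work. Section 3 proves a stability theorem for $\mathcal S$ and constructs the statistic on which our estimates rest. Section 4 proves both halves of (5) and draws consequences. The rates are compared in Section 5 and discussed in Section 6.

## 2. BRIEF HISTORICAL SURVEY

Denote by $d_W(F,F')$ the supremum of $|\mathbb E_Ff-\mathbb E_{F'}f|$ over 1-Lipschitz functions $f$, and by $d_{TV}$ the total variation distance. Under A.1, $d_W$ bounds the change of the objective in (1). The treatment of stable distributions in [10] starts from the following result.

**Theorem 2.1.** (del Barrio, Giné and Matrán [1]) If $s=1$ and $F$ is stable with index $\nu_1\in(1,2)$, then $N^{1-1/\nu_1}d_W(F^N,F)$ is stochastically bounded.

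Empirical solutions cannot do better, even in the simplest program.

**Example 2.2.** Let $X=[-1,1]$ and $g_0(x,z)=xz_1$. Let $\xi_1=\delta+Z$, where $Z$ is standard symmetric $\nu_1$-stable and $\delta=N^{1/\nu_1-1}$. The sample mean is distributed as $\delta(1+Z)$. With probability $\mathbb P\{Z<-1\}$ the empirical solution is therefore $x=1$, whose gap is $2\delta$.

For $s>1$, Proposition 3.1 of [10] bounds the change of the optimal value by the distances between the marginals. Such a bound needs a restriction on the dependence, and we do not use it. The next example shows this, and also explains why we assume joint stability.

**Example 2.3.** Under $F$, let $\xi_1,\xi_2$ be comonotone standard symmetric stable variables. Choose $r$ with $\mathbb P\{|\xi_1|>r\}=1/(2N)$, and obtain $F'$ by changing the sign of $\xi_2$ on this event. The marginals do not change. For $f(z)=\max\{0,\min(z_1,z_2)\}$, however,

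$$\mathbb E_Ff-\mathbb E_{F'}f=\mathbb E_F[\min(\xi_1,\xi_2);\ \xi_1>r]\ge cN^{1/\nu_2-1}.$$

The two samples of size $N$ are at total variation distance at most $1/2$. Stable marginals alone thus do not permit the rate $N^{-1/2}$, even for a single expectation.

In several dimensions $d_W(F^N,F)$ also suffers from the lower bound of order $N^{-1/s}$ for absolutely continuous $F$; see Dudley [8]. Fournier and Guillin [9] give upper bounds under moment assumptions, and Oliveira and Thompson [16] treat stochastic programs under such assumptions. If only a moment of order $q<2$ is known to be bounded, no estimate of a mean improves on $N^{-(1-1/q)}$; see Devroye et al. [7].

Estimates that exploit stability go back to Press [18], whose way of reading the index and the location from the characteristic function we use below. Spectral measures were estimated by Cheng and Rachev [5], Nolan, Panorska and McCulloch [15], Pivato and Seco [17], and Liu [11]. Zhang et al. [22] obtained minimax bounds for the spectral measure in linear factor models with Pareto-type factors. The effect of a perturbed spectral measure on a stable law was studied in [3, 6]. We know of no published minimax rate for problem (1), or for the distribution itself, over the multivariate stable model, even with equal indices.

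Two further ideas come from inference for Lévy processes. Buchmann and Grübel [2] use the convolution series for the logarithm, and Neumann and Reiß [14] use minimum distance fits. Our main additional step is to average the estimated logarithm along the orbits $r\mapsto r^Az$. This step removes $1/\nu_1$ from the exponent.

## 3. DEFINITIONS AND AUXILIARY ASSERTIONS

In this section the positive constants $C,c$ depend only on $s,\nu_0,B$. We write $\widehat H(t)=\int e^{\mathrm i\langle t,z\rangle}H(z)\,\mathrm dz$ and $\langle H,u\rangle=\int Hu$. The norm of $L^1(\mathbb R^s)$ is $\|\cdot\|_1$, and $\|u\|_{C^3}$ is the largest supremum norm of the derivatives of $u$ of orders $0$ to $3$. The spectrum of a function is the support of its Fourier transform. A diagonal matrix with entries in $(1/2,1/\nu_0]$ is called *admissible*. The parameters of a second distribution $F'\in\mathcal S$ carry primes.

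**Lemma 3.1.** Let $F\in\mathcal S$.

1. We have $\mathbb P\{|\xi_i|>r\}\le Cr^{-\nu_i}$ for $r>0$, $\mathbb E|\xi|\le C$, and $\operatorname{Re}\psi(t)\le-|t|/B$ for $|t|\ge1$.
2. There is a measure $\Pi$ with $\int\min(|z|^2,|z|)\,\Pi(\mathrm dz)\le C$ such that $\psi(t)=\mathcal L_Fe^{\mathrm i\langle t,\cdot\rangle}$, where
$$\mathcal L_Fu:=\int\big(u(z)-u(0)-\langle z,\nabla u(0)\rangle\big)\Pi(\mathrm dz).$$
3. If $A_*$ is admissible, $|A-A_*|\le\delta$ and $r>0$, then
$$\big|r\mathcal L_F[u(r^{-A_*}\cdot)]-\mathcal L_Fu\big|\le C\delta|\log r|\,e^{3\delta|\log r|}\|u\|_{C^3}.\tag{6}$$

*Proof.* By (2) and (3), $|\psi(ve_i)|\le B|v|^{\nu_i}$. The truncation inequality for characteristic functions gives the tail bound, and hence the moment bound. If $|t|\ge1$, then $t=r^At_0$ with $|t_0|=1$ and $r\ge|t|$. This proves part 1.

The function $e^{r\psi}$ is the characteristic function of $r^A(\xi-\mu)$, so $F$ is infinitely divisible. Each $\xi_i-\mu_i$ is strictly stable with index in $(1,2)$, so it has mean zero and no Gaussian part. The Lévy–Khintchine formula therefore has the stated form. Since $\int_0^1(1-\cos vy)v^{-2}\mathrm dv\ge c\min(y^2,|y|)$,

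$$\int\min(z_i^2,|z_i|)\,\Pi(\mathrm dz)\le C\int_0^1|\psi(ve_i)|v^{-2}\mathrm dv\le C.$$

Summing over $i$ proves part 2.

By (2), the image of $\Pi$ under $r^A$ is $r\Pi$. The left side of (6) thus equals $|\mathcal L_Fv|$, where $v=u(P\cdot)-u$ and $P=r^{A-A_*}$. Let $\|u\|_{C^3}=1$. Then $|v(z)|\le C|P-I||z|$ and $|\nabla v(0)|\le C|P-I|$. On the unit ball, $|\nabla^2v|\le C|P-I|\max(1,|P|)^2$. Now (6) follows from part 2. □

### 3.1. Stability

Fix a smooth even function $\chi$ with values in $[0,1]$, equal to one for $|t|\le1$ and to zero for $|t|\ge2$. Define $K_\eta$ by $\widehat K_\eta(t)=\chi(t/\eta)$, and put

$$Y(y):=K_{2\eta}(\cdot-y)-K_{2\eta}\in L^1(\mathbb R^s).$$

Then $Y(0)=0$ and $\|Y(y)-Y(y')\|_1\le C\min(1,\eta|y-y'|)$, with $C$ independent of $\eta$. We can therefore fix $\eta\le1$ so small that

$$\mathbb E\|Y(\xi)\|_1^2\le\tfrac14\quad\text{whenever}\quad\mathbb E|\xi|\le1+\sup_{F\in\mathcal S}\mathbb E_F|\xi|.\tag{7}$$

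For $F\in\mathcal S$ the series

$$G_F:=\sum_{j\ge1}\frac{(-1)^{j+1}}j\big(\mathbb E_FY(\xi)\big)^{*j}\tag{8}$$

converges in $L^1$. For $H\in L^1$ let $|H|_0=\sum_i\big(|\widehat H(\eta e_i)|+|\widehat H(\eta e_i/2)|\big)$.

**Lemma 3.2.** Let $F,F'\in\mathcal S$.

1. If $u$ is bounded with spectrum in $\{|t|\le\eta/2\}$, then $\langle G_F,u\rangle=\langle\mu,\nabla u(0)\rangle+\mathcal L_Fu$.
2. $|\mu-\mu'|+|A-A'|\le C|G_F-G_{F'}|_0$.
3. $\|G_F-G_{F'}\|_1\le C\,\mathbb E\min(1,|\xi-\xi'|)$ for every coupling $(\xi,\xi')$ of $F$ and $F'$.

*Proof.* On $\{|t|\le2\eta\}$ the transform of (8) is a continuous logarithm of $e^\Psi$ that vanishes at zero. Hence $\widehat G_F=\Psi$ there. Fourier inversion gives the identity in part 1 for every translate of $K_\eta$. It extends to $u=K_\eta*u$ by Fubini's theorem.

For part 2, relation (2) gives

$$2^{\nu_i}=\frac{\operatorname{Re}\Psi(\eta e_i)}{\operatorname{Re}\Psi(\eta e_i/2)},\qquad \mu_i=\frac{\operatorname{Im}\Psi(\eta e_i)-2^{\nu_i}\operatorname{Im}\Psi(\eta e_i/2)}{\eta(1-2^{\nu_i-1})}.$$

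On $\mathcal S$ the values of $\Psi$ appearing here are bounded, and the denominators are bounded away from zero.

For part 3, replace the factors of a $j$-fold convolution one at a time. By (7), the total change is at most $j2^{1-j}\mathbb E\|Y(\xi)-Y(\xi')\|_1$. Sum over $j$ with the weights $1/j$. □

Now fix an admissible matrix $A_*$, which will later be a preliminary estimate of $A$. The orbit average of $H\in L^1$ is

$$TH(z):=\int H(y)\int_1^2K_\eta(z-r^{-A_*}y)\,\mathrm dr\,\mathrm dy.\tag{9}$$

We also need an anisotropic Littlewood–Paley decomposition. Take a smooth radial $\vartheta\ge0$, supported in $\{\eta/16\le|t|\le\eta/2\}$ and equal to one on $\{\eta/8\le|t|\le\eta/4\}$. Define $\kappa$ by

$$\widehat\kappa(t)=\vartheta(t)\Big(\sum_{k\in\mathbb Z}\vartheta(2^{kA_*}t)^2\Big)^{-1/2}.$$

Since $\sqrt2|t|\le|2^{A_*}t|\le2|t|$, for $t\neq0$ the sum is at least one and has a bounded number of nonzero terms. Thus $\kappa$ is a real even Schwartz function with seminorms bounded uniformly in $A_*$. Moreover, $\int\kappa=0$ and $\sum_k\widehat\kappa(2^{kA_*}t)^2=1$ for $t\ne0$. Put

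$$f_k(z)=\int f\big(2^{kA_*}(z+y)\big)\kappa(y)\,\mathrm dy,\qquad m_k=\max(1,2^{k/\nu_0}),\qquad\gamma=\tfrac12(1-1/\nu_0).$$

Because $\kappa$ and its derivatives integrate to zero, $\|f_k\|_{C^3}\le Cm_k$ for every 1-Lipschitz $f$. For a family $\mathcal F$ of such functions define

$$\mathcal U=\big\{2^{-\gamma|k|}(1+|w|)^{-1/2}m_k^{-1}f_k(\cdot+w)\ \big|\ f\in\mathcal F,\ k\in\mathbb Z,\ w\in\mathbb R^s\big\},$$

$$\|H\|_{\mathcal F}:=|H|_0+\sup_{u\in\mathcal U}|\langle TH,u\rangle|.$$

The functions in $\mathcal U$ are uniformly bounded, so $\|H\|_{\mathcal F}\le C\|H\|_1$. The next assertion controls unbounded costs by these bounded test functions.

**Proposition 3.3.** For all $F,F'\in\mathcal S$ and every admissible $A_*$,

$$\sup_{f\in\mathcal F}|\mathbb E_Ff-\mathbb E_{F'}f|\le C\big(\|G_F-G_{F'}\|_{\mathcal F}+|A-A_*|\big).\tag{10}$$

*Proof.* Put $H=G_F-G_{F'}$ and $\delta=|A-A_*|+|A'-A_*|$. By Lemma 3.2, $\delta+|\mu-\mu'|$ is bounded by the right side of (10). The left side is at most $C$, so we may assume $\delta\le\gamma/4$.

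*Step 1: a decomposition over scales.* Let $\xi\sim F$, $\xi'\sim F'$ and $v$, uniform on $[0,1]$, be independent. Set

$$W=v\mu+(1-v)\mu'+v^A(\xi-\mu)+(1-v)^{A'}(\xi'-\mu').$$

Its characteristic function is $\phi=\int_0^1e^{v\Psi+(1-v)\Psi'}\mathrm dv$. Therefore $e^\Psi-e^{\Psi'}=(\Psi-\Psi')\phi$. By Lemma 3.1, $\mathbb E|W|\le C$ and $|\phi(t)|\le Ce^{-|t|/B}$. In particular, $W$ has a density.

Let $V_k(w)=\mathbb E\kappa(w-2^{-kA_*}W)$. Then $\int(1+|w|)|V_k|\le C\max(1,2^{-k})$. Since $\widehat V_k(t)=\widehat\kappa(t)\phi(2^{-kA_*}t)$, we also have $\sup|V_k|\le C\exp(-c2^{|k|/2})$ for $k<0$. Splitting the integral at $|w|=2^{10|k|}$ when $k<0$, we obtain

$$v_k:=\int(1+|w|)^{1/2}|V_k(w)|\,\mathrm dw\le C\min(1,2^{4k}),\qquad\sum_k2^{-k+\gamma|k|}m_kv_k\le C.\tag{11}$$

We claim that, for Lipschitz $f$,

$$\mathbb E_Ff-\mathbb E_{F'}f=\langle\mu-\mu',\mathbb E\nabla f(W)\rangle+\sum_k\int V_k(w)\,(\mathcal L_F-\mathcal L_{F'})\big[f_k(2^{-kA_*}\cdot+w)\big]\,\mathrm dw.\tag{12}$$

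For $f=e^{\mathrm i\langle t,\cdot\rangle}$ the $k$th summand is $\widehat\kappa(2^{kA_*}t)^2\phi(t)(\psi-\psi')(t)$, so (12) holds. These summands are absolutely summable, with a sum bounded in $t$. Fourier inversion then gives (12) for smooth compactly supported $f$.

Approximate a general $f$ by such functions, with bounded Lipschitz constants, locally uniformly and with gradients converging almost everywhere. By (6) and $\delta\le\gamma/4$, the integrands are bounded by $C2^{-k+\gamma|k|}m_k|V_k(w)|$. Dominated convergence and (11) prove the claim.

*Step 2: reduction to a single scale.* Let $u=m_k^{-1}f_k(\cdot+w)$. Its spectrum lies in $\{|t|\le\eta/2\}$, so

$$\langle TH,u\rangle=\int_1^2\langle H,u(r^{-A_*}\cdot)\rangle\,\mathrm dr.$$

Lemma 3.2 and (6) give

$$\big|\langle TH,u\rangle-(\log2)(\mathcal L_F-\mathcal L_{F'})u\big|\le C(\delta+|\mu-\mu'|).$$

Applying (6) again, now with $r=2^k$, we get

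$$\big|(\mathcal L_F-\mathcal L_{F'})[u(2^{-kA_*}\cdot)]\big|\le C2^{-k}\big(|\langle TH,u\rangle|+|\mu-\mu'|+2^{\gamma|k|}\delta\big).\tag{13}$$

By definition, $|\langle TH,u\rangle|\le2^{\gamma|k|}(1+|w|)^{1/2}\|H\|_{\mathcal F}$. Insert (13) into (12) and use (11). □

**Theorem 3.4.** Uniformly over $F,F'\in\mathcal S$,

$$d_W(F,F')\asymp d_{TV}(F,F')\asymp\|G_F-G_{F'}\|_1.$$

*Proof.* By part 3 of Lemma 3.2, the last quantity is at most a constant multiple of each distance. Proposition 3.3 with $A_*=A$ gives the converse for $d_W$.

For $d_{TV}$, repeat its proof with a smooth compactly supported $f$ such that $|f|\le1$. Again $\|f_k\|_{C^3}\le Cm_k$, and $|\langle TH,u\rangle|\le C\|H\|_1$. Only the first term of (12) needs a new bound. Fourier inversion gives

$$\mathbb E\nabla f(W)=\sum_k2^{-kA_*}\int V_k\nabla f_k.$$

By (11), its norm is at most $C\sum_k\max(2^{-k/2},2^{-k})v_k\le C$. □

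### 3.2. Empirical estimates of the logarithm

For each $j\le N$, form $N_j=\lfloor N/j\rfloor\ge N/(2j)$ disjoint blocks of $j$ observations. Let $\bar Z_j$ be the average over the blocks of the convolution of the $j$ functions $Y(\xi^k)$ in a block. Define

$$G^N:=\sum_{j=1}^N\frac{(-1)^{j+1}}j\bar Z_j.$$

Order the indices as in Section 1, with $a_2=0$ if $s=1$. For $R\ge1$ put

$$M(R)=R^D\big(1+(a_1-a_2)\log R\big),\qquad e(R)=\min\left\{\frac1R,\ \sqrt{\frac{M(R)}{RN}},\ \sqrt{\frac{n(1+\log R)}{RN}}\right\}.$$

**Proposition 3.5.** Let the sample come from $F\in\mathcal S_\nu$. Let $\mathcal F=\{g_0(x,\cdot)\mid x\in X\}$ for a program in $\mathcal G_n$, or, if $n=\infty$, let $\mathcal F$ consist of all 1-Lipschitz functions. Then, for every fixed admissible $A_*$,

$$\mathbb E|G^N-G_F|_0\le CN^{-1/2},\qquad \mathbb E\|G^N-G_F\|_{\mathcal F}\le C\sum_{R=1,2,4,\dots}e(R).$$

*Proof.* By (7), $\|\mathbb EG^N-G_F\|_1\le2^{-N}\le N^{-1/2}=e(1)$. Fix $j$ and write

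$$Z=Y(\xi^1)*\dots*Y(\xi^j),\quad U_k=\|Y(\xi^k)\|_1,\quad U=U_1\cdots U_j,\quad\Theta=T(\bar Z_j-\mathbb EZ).$$

We have $\|Z\|_1\le U$ and $\mathbb EU^2\le4^{-j}$. Hence $\mathbb E|\bar Z_j-\mathbb EZ|_0\le C2^{-j}N_j^{-1/2}$, which proves the first assertion.

Let $Q_R=\{z:|z_i|\le R^{a_i}\text{ for all }i\}$. Partition $\mathbb R^s$ into $S_1=Q_1$ and the shells $S_R=Q_R\setminus Q_{R/2}$, $R=2,4,\dots$. We bound the contribution of each shell in three ways.

*First bound.* If $z=y^0+r^{-A_*}(y^1+\dots+y^j)$ with $r\ge1$ and $|z_i|>\rho$, then some $|y^k_i|$ exceeds $\rho'=\rho/(j+1)$. Consequently,

$$\int_{|z_i|>\rho}|TZ|\le U\int_{|z_i|>\rho'}|K_\eta|+C\sum_{k=1}^j\Big(\prod_{k'\ne k}U_{k'}\Big)\int_{|z_i|>\rho'}|Y(\xi^k)|.$$

By Lemma 3.1 and the rapid decay of the kernels, each integral on the right has expectation at most $C(\rho')^{-\nu_i}$. Multiply by $1+U$ and use independence, (7) and $U_k\le C$. Taking $\rho=(R/2)^{a_i}$ and summing over $i$, we get

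$$\mathbb E\Big[(1+U)\int_{S_R}|TZ|\Big]\le\frac{Cb_j}R,\qquad b_j:=j^32^{-j}.\tag{14}$$

For $R=1$ this follows directly from (7). In particular, $\mathbb E\int_{S_R}|\Theta|\le Cb_j/R$.

*Second bound.* The orbit average satisfies

$$\int_1^2|K_\eta(z-r^{-A_*}y)|\,\mathrm dr\le\frac C{1+|z|}\qquad\text{for all }y,z.\tag{15}$$

This is clear if $|z|\le1$ or $|y|\le|z|/2$. Otherwise choose $i$ with $|y_i|\ge|z|/(2\sqrt s)$. The $i$th coordinate of $r^{-A_*}y$ moves monotonically with speed at least $|y_i|/8$. Since $|K_\eta(z)|\le C/(1+z_i^2)$, a change of variables gives (15).

Thus $(1+|z|)|TZ(z)|\le CU$. By (14) and the independence of the blocks,

$$\mathbb E\int_{S_R}(1+|z|)\Theta(z)^2\,\mathrm dz\le\frac{Cb_j}{RN_j}.$$

For $s\ge2$,

$$\int_{Q_R}\frac{\mathrm dz}{1+|z|}\le CR^{a_3+\dots+a_s}\int_0^{R^{a_2}}\!\!\int_0^{R^{a_1}}\frac{\mathrm dz_1\,\mathrm dz_2}{z_1+z_2}\le CM(R),$$

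and the bound $CM(R)$ is immediate for $s=1$. The Cauchy–Schwarz inequality gives

$$\mathbb E\int_{S_R}|\Theta|\le C\sqrt{\frac{b_jM(R)}{RN_j}}.$$

*Third bound, for $n<\infty$.* For $0<\delta\le1$, the class $\mathcal U\cup\{0\}$ can be covered by $(CR/\delta)^{Cn}$ balls of radius $\delta$ in the supremum norm on $S_R$. Indeed, a member of $\mathcal U$ is within $\delta$ of zero unless both $2^{|k|}$ and $|w|$ are at most $(C/\delta)^C$. For fixed $k$, the member is $C$-Lipschitz in $w$. By A.2, its restriction to $S_R$ is $C(R+|w|)$-Lipschitz in $x$. The usual volume bound for nets in $w$ and $x$ proves the claim.

Let $Z^{(1)},\dots,Z^{(N_j)}$ be the block convolutions and let $\sigma_b$ be independent random signs. Given the sample, the process $u\mapsto N_j^{-1}\sum_b\sigma_b\int_{S_R}u\,TZ^{(b)}$ is sub-Gaussian for the metric

$$N_j^{-1}\Big(\sum_b\Big(\int_{S_R}|TZ^{(b)}|\Big)^2\Big)^{1/2}\sup_{S_R}|u-u'|.$$

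By (14) and $\|TZ\|_1\le CU$, each squared integral has expectation at most $Cb_j/R$. Symmetrization and Dudley's entropy bound [21, Lemma 2.3.1 and Corollary 2.2.8] yield

$$\mathbb E\sup_{u\in\mathcal U}\Big|\int_{S_R}u\,\Theta\Big|\le C\sqrt{\frac{b_j\,n(1+\log R)}{RN_j}}.$$

Since $\mathcal U$ is uniformly bounded, the three bounds together show that this expectation is at most $C(b_j+\sqrt{jb_j})\,e(R)$. Sum over $j$ and $R$. □

## 4. ESTIMATES IN OPTIMIZATION PROBLEMS

From now on the constants may also depend on $\nu$.

**Lemma 4.1.** We have $\sum_{R=1,2,4,\dots}e(R)\le C\varepsilon_\nu(N,n)$ and $\sup_{R\ge1}e(R)\ge c\,\varepsilon_\nu(N,n)$.

*Proof.* If $s\le2$, then $D<1$. The middle terms in the definition of $e(R)$ sum to at most $CN^{-1/2}$, and $e(1)=N^{-1/2}$.

If $s\ge3$, then $D>1$. The middle term is the smallest at $R=1$ and increases, while the other two decrease. It meets them where $RM(R)=N$ and where $M(R)=n(1+\log R)$, that is, at

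$$R_1\asymp(N/\ell(N))^{1/(1+D)},\qquad R_2\asymp(\bar n/\ell(n))^{1/D}.$$

The maximum of $e$ is attained at $\min(R_1,R_2)$, and substitution shows that it has order (4). Along the dyadic numbers, $e$ decays geometrically on both sides of this point. □

### 4.1. The upper bound

**Theorem 4.2.** Let $1\le n\le\infty$ and $(X,g_0)\in\mathcal G_n$. There is an $\mathcal S$-valued estimate $\hat F$, depending only on the sample, the program, $\nu_0$ and $B$, with the following property. For every $\nu\in[\nu_0,2)^s$ and every sampling distribution $F$ with a finite mean,

$$\mathbb E\sup_{x\in X}\big|\mathbb E_{\hat F}g_0(x,\xi)-\mathbb E_Fg_0(x,\xi)\big|\le C\Big(\varepsilon_\nu(N,n)+\inf_{F_0\in\mathcal S_\nu}d_W(F,F_0)\Big).\tag{16}$$

For $n=\infty$ the estimate does not depend on the program, and the same bound holds for $\mathbb E\,d_W(\hat F,F)$. In particular, for $F\in\mathcal S_\nu$,

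$$\mathbb E|\varphi(\hat F,X)-\varphi(F,X)|\le C\varepsilon_\nu(N,n),\qquad\text{and}\qquad\mathcal R_\nu(N,n)\le C\varepsilon_\nu(N,n).$$

*Proof.* Halving $N$ changes (4) by a bounded factor, and the case $N=1$ is trivial. We may thus use two independent samples of size $N$, with statistics $G_1^N$ and $G_2^N$. Fix an enumerated countable subset of $\mathcal S$ whose functions $G_{F'}$ are $L^1$-dense among those of $\mathcal S$. Take $\mathcal F$ as in Proposition 3.5.

1. Choose the first member of the subset that minimizes $|G_1^N-G_{F'}|_0$ to within $1/N$. Let $A_*$ be its exponent matrix.
2. With this $A_*$, let $\hat F$ be the first member that minimizes $\|G_2^N-G_{F'}\|_{\mathcal F}$ to within $1/N$.

Let $F_0\in\mathcal S_\nu$ have exponent matrix $A$. The triangle inequality and Lemma 3.2 give

$$|A_*-A|\le C\big(|G_1^N-G_{F_0}|_0+1/N\big),\qquad\|G_{\hat F}-G_{F_0}\|_{\mathcal F}\le2\|G_2^N-G_{F_0}\|_{\mathcal F}+1/N.$$

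If $F=F_0$, apply Proposition 3.5 to the first sample, and then to the second conditionally on the first. Proposition 3.3 and Lemma 4.1 give $\mathbb E\sup_{f\in\mathcal F}|\mathbb E_{\hat F}f-\mathbb E_{F_0}f|\le C\varepsilon_\nu(N,n)$.

For general $F$ we may assume $d_W(F,F_0)\le1$, because $\mathcal S$ has bounded $d_W$-diameter. Then (7) applies to $F$. Couple each observation optimally with one from $F_0$, independently across observations. Replacing factors one at a time, as in Lemma 3.2, shows that each $G_i^N$ changes by at most $Cd_W(F,F_0)$ in expected $L^1$ norm. The preceding argument thus holds with this additional term. Passing from $F_0$ to $F$ costs one more $d_W(F,F_0)$, which proves (16).

Finally, a minimizer of the objective under $\hat F$ has a gap of at most twice the supremum in (16). □

### 4.2. The lower bound

We use Assouad's lemma in the following form [20, Theorem 2.12]. Suppose that laws indexed by $\tau\in\{-1,1\}^J$ are within total variation distance $1/2$ whenever their indices differ in one place. Then every estimate of $\tau$ has, for some $\tau$, at least $J/4$ wrong coordinates in expectation.

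We also use the bounds $q(z)\asymp(1+|z|)^{-1-\alpha}$ and $|q^{(k)}(z)|\le C_k(1+|z|)^{-1-\alpha-k}$ for the standard symmetric $\alpha$-stable density on the line, $\alpha<2$; see, e.g., [4]. They imply

$$|q'|+|q''|\le Cq.\tag{17}$$

**Theorem 4.3.** For all $N\ge1$ and $1\le n\le\infty$, we have $\mathcal R_\nu(N,n)\ge c\,\varepsilon_\nu(N,n)$. For $n=\infty$, programs that are linear in $x$ on a cube suffice.

*Proof.* Let $F_\circ$ have independent components, with $\Psi(t)=-\sum_i|t_i|^{\nu_i}$. Shift it by $\pm\delta e_1$, where $\delta=cN^{-1/2}$. By (17) the Fisher information for the shift is finite, so for small $c$ the two samples are within total variation distance $1/2$. In the program of Example 2.2 the gaps are $\delta(1\pm\hat x)$, and their expectations sum to at least $\delta$. Hence $\mathcal R_\nu(N,n)\ge cN^{-1/2}$.

By Lemma 4.1, it remains to prove $\mathcal R_\nu(N,n)\ge c\,e(R)$ for $s\ge3$ and $R\ge R_0$. We will choose first a large constant $L$ and then $R_0$.

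*Step 1: separated orbits.* Consider the points $y=(\sigma,y')$ such that

- $\sigma=16^jR^{a_2}\le R^{a_1}$ for an integer $j\ge0$;
- $y'\in4L\mathbb Z^{s-1}$ and $y'+[-L,L]^{s-1}\subset\prod_{i\ge2}[R^{a_i}/2,R^{a_i}]$.

There are at least $c_LM(R)$ of them. Select a subset $I$ of the largest possible size $J\le\frac n2\log_2R$. Then

$$J\ge c_L\min\{M(R),\,n(1+\log R)\}.\tag{18}$$

Let $\zeta$ be the tent function of height one supported on $[1,2]$. Given $y=(\sigma,y')\in I$, every $z$ with $z_1>0$ has a unique representation $z=r^A(\sigma,v)$. Put

$$f_y(z)=\zeta(r)\big(1-|v-y'|_\infty/L\big)^+,$$

and $f_y(z)=0$ for $z_1\le0$. These functions have disjoint supports, contained in $\{z_2\ge R^{a_2}/2\}$. On the support of $f_y$ we have $|v_i|\le R^{a_2}\le\sigma$ and $\sigma\ge L$, so $|\nabla r|\le C/L$ and $|\nabla v|\le C$. Hence, for $\omega\in[-1,1]^I$, the function $H_\omega=\sum_y\omega_yf_y$ is $C/L$-Lipschitz and $|H_\omega|\le1$.

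The quantity $z_2z_1^{-a_2/a_1}$ is constant on each orbit. For the points $(\sigma,v)$ with $v_2\in[R^{a_2}/2,R^{a_2}]$, different $\sigma$ give disjoint ranges of this quantity, because $16^{a_2/a_1}>4$. It follows that

$$H_\omega(r^Ay)=\omega_y\zeta(r),\qquad H_\omega(r^Ay^\pm)=0\qquad\text{for all }r>0,\tag{19}$$

where $y^\pm=y\pm Le_2$.

*Step 2: the distributions.* Let $\pi_y$ be the image of the measure $r^{-2}\mathrm dr$ on $(0,\infty)$ under $r\mapsto r^Ay$. Its image under $r^A$ is $\pi_{r^Ay}=r\pi_y$. Since $1/2<a_i<1$, this scaling gives $\int\min(|z|^2,|z|)\,\pi_y(\mathrm dz)\le CR$ for $y\in Q_R$.

Put $\beta=c_1/(RJ)$. For $\theta\in[-1,1]^I$, let $F_\theta$ be the convolution of $F_\circ$ with the centered infinitely divisible law that has no Gaussian part and has Lévy measure

$$\beta\sum_{y\in I}\big[(4+2\theta_y)\pi_y+(2-\theta_y)(\pi_{y^+}+\pi_{y^-})\big].\tag{20}$$

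Relation (2) holds. For a small $c_1\le1$, independent of $L$, the measure (20) contributes at most one to $|\psi|$ on the unit ball. Since $B\ge s+1$, we have $F_\theta\in\mathcal S_\nu$.

By (17), the density $p=p_\theta$ satisfies $|\partial_2p|+|\partial_2^2p|\le Cp$. Fourier inversion gives

$$\frac{\partial p(z)}{\partial\theta_y}=\beta\int_0^\infty\big[2p(z-r^Ay)-p(z-r^Ay^+)-p(z-r^Ay^-)\big]\frac{\mathrm dr}{r^2},\tag{21}$$

because the compensating terms cancel in the second difference.

*Step 3: neighboring distributions are close.* For $r\le1$, the derivative bounds on $p$ show that the bracket in (21) is at most $C_Lr^{2a_2}p(z-r^Ay)$ in absolute value. Let $\rho$ be the sum of the images of $\beta\min(1,r^{2a_2})r^{-2}\mathrm dr$ on the three orbits of $y,y^+,y^-$. Then

$$|\partial p/\partial\theta_y|\le C_L\,p*\rho.$$

Since $2a_2>1$, the mass $\lambda$ of $\rho$ is at most $C\beta$. The measure $\rho$ is dominated by (20), so its compound Poisson law is a convolution factor of $F_\theta$. For some probability density $p^-$ we thus have

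$$p=\sum_{j\ge0}p_j,\qquad p_j=e^{-\lambda}\,p^-*\rho^{*j}/j!,\qquad p*\rho=\sum_jjp_j.$$

By the Cauchy–Schwarz inequality,

$$\int\frac{(p*\rho)^2}p\le\sum_jj^2\int p_j=\lambda+\lambda^2.$$

The Fisher information for $\theta_y$ is therefore at most $C_L\beta$, uniformly in $\theta$.

Restrict to $\theta=\delta\tau$ with $\tau\in\{-1,1\}^I$ and

$$\delta=c_2\min\{1,\sqrt{RJ/N}\}.$$

Integrating the derivative of $\sqrt{p_\theta}$ shows that neighbors have Hellinger distance at most $C_L\delta\sqrt\beta$. Their samples are then within total variation distance $C_L\delta\sqrt{N\beta}$. This is at most $1/2$ for a small $c_2=c_2(L)\le1$.

*Step 4: the expectations are separated.* Put $\bar H(z)=\mathbb E_{F_\theta}H_\omega(z+\xi)$. By (21),

$$\frac\partial{\partial\theta_y}\mathbb E_{F_\theta}H_\omega=\beta\int_0^\infty\big[2\bar H(r^Ay)-\bar H(r^Ay^+)-\bar H(r^Ay^-)\big]\frac{\mathrm dr}{r^2}.$$

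We have $|\bar H-H_\omega|\le C/L$. By (19), the integral over $r\ge1/16$ differs from $c_0\omega_y$ by at most $C/L$, where $c_0=2\int\zeta(r)r^{-2}\mathrm dr$.

For $r<1/16$, the segment joining $r^Ay^-$ and $r^Ay^+$ lies in $\{z_2\le R^{a_2}/4\}$. On this segment,

$$|\partial_2^2\bar H(z)|\le C\,\mathbb E_{F_\theta}|H_\omega(z+\xi)|\le C\,\mathbb P\{\xi_2\ge R^{a_2}/4\}\le C/R.$$

This part of the integral is thus at most $CL^2R^{-1}\int_0^1r^{2a_2-2}\mathrm dr\le CL^2/R$. The constants in this step do not depend on $L$. Choose $L$, and then $R_0$, so that the two errors sum to at most $c_0/16$. Integrating from $\theta=0$ to $\theta=\delta\tau$ gives, for all $\omega$ and $\tau$,

$$\Big|\mathbb E_{F_{\delta\tau}}H_\omega-\mathbb E_{F_0}H_\omega-c_0\beta\delta\sum_y\tau_y\omega_y\Big|\le c_0\beta\delta J/16.\tag{22}$$

*Step 5: the program.* If $n=\infty$, take $X=[-1,1]^I$ and $\omega(x)=x$. Otherwise take $X=[0,1]^n$ with the maximum norm, and divide $I$ into $n$ groups of size at most $k=\lceil J/n\rceil\le1+\frac12\log_2R$. As $x_i$ runs through $[0,1]$, let the coordinates of $\omega(x)$ in the $i$th group move piecewise linearly through all sign vectors, at equally spaced times.

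Every sign vector in $\{-1,1\}^I$ is then attained, and $\omega$ has Lipschitz constant at most $2^{k+1}\le4R^{a_2}$ in the maximum norms. The supports of the $f_y$ are disjoint and lie in $\{|z|\ge R^{a_2}/2\}$, so

$$|H_{\omega(x)}(z)-H_{\omega(x')}(z)|\le8|z|\,\|x-x'\|.$$

In either case, for a small constant $c_3$,

$$g_0(x,z)=c_3\big(\mathbb E_{F_0}H_{\omega(x)}-H_{\omega(x)}(z)\big)$$

defines a program in $\mathcal G_n$.

Given a decision $\hat x$, estimate $\tau$ by the signs of $\omega(\hat x)$, and let $E$ be the number of wrong signs. Then $\sum_y\tau_y\omega_y(\hat x)\le J-E$. Compare $\hat x$ with a decision for which $\omega(x)=\tau$. By (22), the gap of $\hat x$ under $F_{\delta\tau}$ is at least $c_3c_0\beta\delta(E-J/8)$. By Step 3 and Assouad's lemma, its expectation is, for some $\tau$, at least

$$c\beta\delta J\ge c\min\Big\{\frac1R,\sqrt{\frac J{RN}}\Big\}\ge c\,e(R),$$

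where the last inequality is (18). □

Theorems 4.2 and 4.3 prove (5).

### 4.3. The distribution itself and the case of nonlinear dependence

**Corollary 4.4.** For $d=d_W$ and for $d=d_{TV}$,

$$\inf_{\hat F}\sup_{F\in\mathcal S_\nu}\mathbb E\,d(\hat F,F)\asymp\begin{cases}N^{-1/2},&s\le2,\\(\ell(N)/N)^{1/(1+D)},&s\ge3.\end{cases}$$

*Proof.* The upper bounds follow from Theorems 4.2 and 3.4. Under A.1, any estimate $\hat F$ yields a decision with gap at most $2d_W(\hat F,F)$, so Theorem 4.3 gives the lower bound for $d_W$. For $d_{TV}$, replace $\hat F$ by an almost nearest member of a countable dense subset of $\mathcal S$. Up to an arbitrarily small term, this at most doubles the error. Theorem 3.4 then reduces the claim to the case of $d_W$. □

The second problem of [10] is to find

$$\bar\varphi(F,X)=\inf\{\mathbb E_F\bar g_0(x,\xi,\mathbb E_Fh(x,\xi))\mid x\in X\},\qquad h=(h_1,\dots,h_m).$$

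**Corollary 4.5.** Let $X\subset\mathbb R^n$ be compact, and let $\bar g_0$ and $h$ be Lipschitz in all arguments. There is an estimate $\hat F$ with

$$\sup_{F\in\mathcal S_\nu}\mathbb E|\bar\varphi(\hat F,X)-\bar\varphi(F,X)|\le CN^{-1/2},$$

where $C$ now depends also on the problem.

*Proof.* The vectors $\mathbb E_Fh(x,\xi)$, for $F\in\mathcal S$ and $x\in X$, lie in a compact set $\mathcal Y$. After rescaling, the functions $\bar g_0(x,\cdot,y)$, $y\in\mathcal Y$, and $h_i(x,\cdot)$ form one program in $\mathcal G_{n+m+1}$, whose last variable labels the function. By the Lipschitz property in $y$, the error of $\bar\varphi$ is at most a constant times the supremum in (16) for this program. □

## 5. COMPARISON OF THE RATES

The table lists the exponents $b$ of the rates $N^{-b}$, without logarithmic factors. The second column is the exponent of [10, Theorem 4.3]. By Example 2.2, empirical solutions cannot exceed it even for $n=1$.

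| Indices $\nu$ | $1-1/\nu_1$ | Minimax, $n$ fixed | Minimax, $n=\infty$ |
|---|---|---|---|
| $(1.1,\ 1.5)$ | 0.091 | 0.5 | 0.5 |
| $(1.1,\ 1.5,\ 1.8)$ | 0.091 | 0.5 | 0.45 |
| $(1.4,\ 1.5,\ 1.8)$ | 0.286 | 0.5 | 0.45 |
| ten indices equal to $1.8$ | 0.444 | 0.5 | 0.167 |

In the first row, a worst-case expected gap $\epsilon$ costs the empirical method at least of order $\epsilon^{-11}$ observations, while of order $\epsilon^{-2}$ suffice. The second and third rows differ only in the heaviest tail and have the same minimax rate. In the last row no method attains the exponent $1-1/\nu_1$ uniformly over the programs that satisfy A.1.

## 6. CONCLUSION – DISCUSSION

For jointly stable data, the slow rate caused by the heaviest tail comes from using the empirical distribution and can be avoided. Relation (2) lets moderate observations stand in for extreme ones that the sample does not contain. What remains to be learned is how the mass is shared among the orbits $r\mapsto r^Az$. Their number at unit resolution is measured by $M(R)$, and this produces both the exponent $D$ and the logarithm.

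The constants are not uniform in $s$, and we make no claim about the cost of computing $\hat F$. The lower bounds concern decisions and distributions; for growing $n$, the optimal value alone may be easier to estimate. Dependent samples, nondiagonal exponent matrices and constraint sets that depend on $F$ are not treated here.

## REFERENCES

[1] E. del Barrio, E. Giné, and C. Matrán: Central limit theorems for the Wasserstein distance between the empirical and the true distributions. Ann. Probab. *27* (1999), 1009–1071.

[2] B. Buchmann and R. Grübel: Decompounding: an estimation problem for Poisson random sums. Ann. Statist. *31* (2003), 1054–1074.

[3] T. Byczkowski, J. P. Nolan, and B. Rajput: Approximation of multidimensional stable densities. J. Multivariate Anal. *46* (1993), 13–31.

[4] Z.-Q. Chen and X. Zhang: Heat kernels and analyticity of non-symmetric jump diffusion semigroups. Probab. Theory Related Fields *165* (2016), 267–312.

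[5] B. N. Cheng and S. T. Rachev: Multivariate stable futures prices. Math. Finance *5* (1995), 133–153.

[6] Yu. Davydov and A. V. Nagaev: On two approaches to approximation of multidimensional stable laws. J. Multivariate Anal. *82* (2002), 210–239.

[7] L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira: Sub-Gaussian mean estimators. Ann. Statist. *44* (2016), 2695–2725.

[8] R. M. Dudley: The speed of mean Glivenko–Cantelli convergence. Ann. Math. Statist. *40* (1969), 40–50.

[9] N. Fournier and A. Guillin: On the rate of convergence in Wasserstein distance of the empirical measure. Probab. Theory Related Fields *162* (2015), 707–738.

[10] V. Kaňková and M. Houda: Thin and heavy tails in stochastic programming. Kybernetika *51* (2015), 3, 433–456.

[11] S. Liu: Estimation of the spectral measure of multivariate regularly varying distributions. arXiv:1009.4070, 2010.

[12] M. M. Meerschaert and H.-P. Scheffler: Limit Distributions for Sums of Independent Random Vectors. Wiley, New York 2001.

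[13] M. M. Meerschaert and H.-P. Scheffler: Portfolio modeling with heavy tailed random vectors. In: Handbook of Heavy Tailed Distributions in Finance (S. T. Rachev, ed.), Elsevier, Amsterdam 2003, pp. 595–640.

[14] M. H. Neumann and M. Reiß: Nonparametric estimation for Lévy processes from low-frequency observations. Bernoulli *15* (2009), 223–248.

[15] J. P. Nolan, A. K. Panorska, and J. H. McCulloch: Estimation of stable spectral measures. Math. Comput. Modelling *34* (2001), 1113–1122.

[16] R. I. Oliveira and P. Thompson: Sample average approximation with heavier tails I. Math. Program. *199* (2023), 1–48.

[17] M. Pivato and L. Seco: Estimating the spectral measure of a multivariate stable distribution via spherical harmonic analysis. J. Multivariate Anal. *87* (2003), 219–240.

[18] S. J. Press: Estimation in univariate and multivariate stable distributions. J. Amer. Statist. Assoc. *67* (1972), 842–846.

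[19] S. Resnick and P. Greenwood: A bivariate stable characterization and domains of attraction. J. Multivariate Anal. *9* (1979), 206–221.

[20] A. B. Tsybakov: Introduction to Nonparametric Estimation. Springer, New York 2009.

[21] A. W. van der Vaart and J. A. Wellner: Weak Convergence and Empirical Processes. Springer, New York 1996.

[22] X. Zhang, J. Blanchet, Y. Marzouk, V. A. Nguyen, and S. Wang: Wasserstein-based minimax estimation of dependence in multivariate regularly varying extremes. arXiv:2312.09862, 2023.
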